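\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Qn}{\widehat{\mathbb{Q}}_n}
\newcommand{\Zn}{\mathcal{Z}_n}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Dirichlet mixture posteriors erase light tails\\ in multidimensional decompounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compound Poisson process in $\RR^d$ is observed at $n$ equidistant times, and its jump density receives a Dirichlet location mixture of normals prior. Gugushvili, van der Meulen and Spreij showed that, for suitable covariance priors, the posterior of the increment law contracts in Hellinger distance at the rate $n^{-\gamma}$, $\gamma=\beta/(2\beta+d)$, up to logarithms. We prove lower bounds for this posterior at every fixed jump density that is exactly $\beta$-smooth in all directions and comparable to $\exp(-b\|x\|^\tau)$, $0<\tau\le2$. For $\tau>1$, the posterior removes almost all of the jump mass located just below the density level $n^{-\gamma}$. As a result, its Hellinger rate for the jump density is $n^{-\gamma/2+o(1)}$, which is polynomially suboptimal, whereas for $\tau\le1$ this rate is $n^{-\gamma+o(1)}$. For $\tau>1$ we also show that the exponent $\gamma$ does not improve in the Kolmogorov distance or against smooth test functions, that the posterior mean has the same rates, and that the Bernstein--von Mises theorem fails for a fixed Schwartz functional, whatever the value of $\beta$.
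\end{abstract}

\section{Introduction}

Consider a compound Poisson process $X_t=\sum_{j\le N_t}Y_j$ in $\RR^d$, whose jumps arrive with intensity $\lambda_0$ and have density $r_0$. Only $X_1,\dots,X_n$ are recorded. Recovery of $(\lambda_0,r_0)$ from such data is known as decompounding \cite{BG,vEGS}. The problem is usually regarded as well posed. For $d=1$, the density can be estimated in $L^p$ at the rates of direct density estimation \cite{Coca2}, and the distribution function at the rate $n^{-1/2}$ \cite{Coca1}.

Gugushvili, van der Meulen and Spreij \cite{GMS} put a Dirichlet mixture of normals prior on the jump density. For $\beta$-H\"older $r_0$ and suitable covariance priors they obtained, up to a logarithmic factor, the adaptive contraction rate
\[
n^{-\gamma},\qquad \gamma=\frac{\beta}{2\beta+d};
\]
see \cite{GMS2} for high-frequency data. Their loss is the Hellinger distance between the laws of the \emph{increments}. Nickl and S\"ohl \cite{NS} pointed out that this by itself gives no guarantee for the jumps. For a nonadaptive wavelet prior on the circle, and a density bounded away from zero, they proved supremum norm rates and a functional Bernstein--von Mises theorem. Contraction for the jump law has also been established for integer jumps \cite{GMM}, and in $L^2$ for an approximate Bayesian procedure \cite{Ng}.

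These results suggest two improvements of \cite{GMS}. The first is to obtain the rate $n^{-\gamma}$ for the Hellinger distance between \emph{jump} laws, which the same prior achieves when the jumps are observed \cite{STG}. The second is to obtain a faster rate, ideally $n^{-1/2}$, for distribution functions and smooth functionals.

We show that both are impossible when the tails are lighter than exponential. Let $r_0$ be any density that is exactly $\beta$-smooth and comparable to $\exp(-b\|x\|^\tau)$, in the sense of Assumption~\ref{a:truth} below. Then, for priors satisfying Assumption~\ref{a:prior}, the distance from a posterior draw to the truth is $n^{-a+o(1)}$ with the following values of $a$.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $0<\tau\le1$ & $1<\tau\le2$\\
\hline
Hellinger for increments, $L^1$ for jumps & $\gamma$ & $\gamma$\\
Hellinger for jumps & $\gamma$ & $\gamma/2$\\
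Kolmogorov or smooth test functions, for either law & not studied & $\gamma$\\
\hline
\end{tabular}
\end{center}
The tail index enters the bound of \cite{GMS} only through the power of the logarithm. Here it halves the exponent as soon as it exceeds one.

The mechanism is as follows. The roughness of $r_0$ forces the common bandwidth of the mixture down to about $n^{-1/(2\beta+d)}$. At this resolution the noise level at $x$ is about $n^{-\gamma}\sqrt{q_0(x)}$, where $q_0$ is the density of the nonzero increments. Each mixture component is costly under the prior, so the posterior leaves nearly empty the regions in which $r_0$ is below the noise. With direct observations, $q_0$ is replaced by $r_0$, and the critical level is $n^{-2\gamma}$. But when $\tau>1$, sums of moderate jumps are far more frequent than single large jumps, and $q_0=n^{-o(1)}$ throughout the range of the jumps that have occurred. The critical level rises to $n^{-\gamma}$. Our main result, Theorem~\ref{t:erase}, proves that this thresholding takes place.

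Lower bounds for posterior rates were obtained by Castillo \cite{Ca} from upper bounds on prior mass, and losses that do not match the likelihood are studied in \cite{HRS}. In the counterexamples to the Bernstein--von Mises theorem in \cite{RR,CR}, an adaptive prior selects a resolution that is too coarse for the functional. In our example the functional is infinitely smooth, and the bias comes from missing mass.

The proof compares a mixture with the one obtained by deleting its components in the tail, and it computes the prior cost of these components by the Mecke formula. For such Poisson calculus in Bayesian nonparametrics, see \cite{Ja}. We also use a weighted version of the stability estimate of \cite{GMM}, which rests on the convolution logarithm of \cite{BG}.

Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:main} states and discusses the results. They are derived in Sections~\ref{s:proof} and~\ref{s:rates} from four lemmas, which are proved in Section~\ref{s:lemmas}.

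\section{Preliminaries}\label{s:prelim}

The increments $Z_i=X_i-X_{i-1}$ are i.i.d. We write $\Zn=(Z_1,\dots,Z_n)$ and use the following notation:
\begin{description}
\item[$\nu=\lambda r$] L\'evy density, with true value $\nu_0=\lambda_0r_0$,
\item[$\PP_r$] law of a jump,
\item[$\QQ_\nu$] law of an increment, with $\QQ_0=\QQ_{\nu_0}$,
\item[$\Qn$] empirical law of the increments.
\end{description}
Further, $\QQ f=\int f\,\dd\QQ$, and $\FF$ is the Fourier transform. Unless stated otherwise, probabilities and expectations concerning the data refer to $\QQ_0^n$. The positive constants $c,C$ do not depend on $n$ and may change between lines. Inequalities are asserted for $n$ large enough.

\subsection{Likelihood}

With $\exp^*\mu=\sum_{j\ge0}\mu^{*j}/j!$ we have
\[
\QQ_\nu=e^{-\lambda}\exp^*\nu=e^{-\lambda}\delta_0+q_\nu(z)\,\dd z,
\qquad q_\nu=e^{-\lambda}\sum_{j\ge1}\frac{\nu^{*j}}{j!}.
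\]
Put $q_0=q_{\nu_0}$. The likelihood is $L_n(\nu)=\prod_{Z_i=0}e^{-\lambda}\prod_{Z_i\neq0}q_\nu(Z_i)$.

\subsection{Prior}\label{s:prior}

Under the prior $\Pi$ of \cite{GMS}, the intensity $\lambda$ has a density $\pi_1$, and $r=F*\phi_\Sigma$. Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density, $F$ is a Dirichlet process with finite base measure $\alpha$, the matrix $\Sigma$ has law $G$, and $\lambda,F,\Sigma$ are independent.

We use the parameter $\theta=(\Gamma,\Sigma)$ with $\Gamma=\lambda F$, so that $\nu=\Gamma*\phi_\Sigma$. The gamma process is the random measure $\sum_j m_j\delta_{y_j}$, where the pairs $(m_j,y_j)$ form a Poisson process with intensity $m^{-1}e^{-m}\,\dd m\,\alpha(\dd y)$. Its total mass has a gamma law and is independent of its normalization, which is a Dirichlet process \cite{Fe}. Hence the prior law of $\Gamma$ has density $\varpi(\lambda)$ with respect to the law of the gamma process, where $\varpi$ is $\pi_1$ divided by the $\mathrm{Gamma}(\alpha(\RR^d),1)$ density.

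\subsection{Posterior}

The posterior is $\Pi(A\mid\Zn)=\int_AL_n\,\dd\Pi/\int L_n\,\dd\Pi$. We call sets $A_n$, which may depend on the data, \emph{negligible} if $n\Pi(A_n\mid\Zn)\to0$ in probability. A function $D(\theta)\geq0$ has \emph{exact exponent} $a$ if, for every $\delta>0$,
\[
\Pi\bigl(n^{-a-\delta}\le D\le n^{-a+\delta}\mid\Zn\bigr)\to1\quad\text{in probability}.
\]

\subsection{Distances}

The Hellinger distance is defined by $h^2(\PP,\PP')=\int(\sqrt{\dd\PP}-\sqrt{\dd\PP'})^2$. For a signed measure $\mu$, let $\|\mu\|_1=|\mu|(\RR^d)$. For an integer $p\ge0$, put
\[
\|\mu\|_{(p)}=\sup\Bigl|\int\varphi\,\dd\mu\Bigr|,
\]
where $\varphi$ ranges over smooth functions that are supported in a translate of $[0,1]^d$ and whose partial derivatives of orders $0,\dots,p$ are bounded by one. Integration by parts shows that, for $p\ge d$, the Kolmogorov norm $\sup_x|\mu((-\infty,x])|$ lies between $\|\mu\|_{(p)}$ and $\|\mu\|_1$.

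\subsection{Class of jump densities}

Fix $\beta,b>0$ and $0<\tau\le2$, and let
\[
\psi(x)=\exp\bigl(-b(1+\|x\|^2)^{\tau/2}\bigr)\asymp\exp(-b\|x\|^\tau).
\]
Let $\lfloor\beta\rfloor$ be the largest integer below $\beta$. The space $C^\beta$, with its usual norm, consists of the functions that have bounded derivatives of orders $0,\dots,\lfloor\beta\rfloor$, the highest ones being uniformly H\"older of order $\beta-\lfloor\beta\rfloor\in(0,1]$. We denote by $\mathcal R(M)$ the set of probability densities $w\psi$ with $\|w\|_{C^\beta}\le M$ and $w\ge1/M$.

These densities satisfy Assumption~1(ii) of \cite{GMS}. Indeed, for each small $\delta>0$, every derivative of $\psi$ is $O(\psi^{1-\delta})$, and $\psi(x+y)^{1-\delta}\le C\psi(x)^{1-2\delta}e^{C\|y\|^2}$. So $C\psi^{1-2\delta}$ is a local H\"older envelope in the sense of that paper, and the integrability conditions there hold if $\delta$ is small enough.

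\section{Main results}\label{s:main}

\begin{assump}\label{a:truth}
The true parameters satisfy the following conditions.
\begin{enumerate}[label=(\roman*)]
\item $0<\underline\lambda<\lambda_0<\overline\lambda<\infty$.
\item $r_0\in\mathcal R(M)$ for some $M$.
\item There is $A>0$ such that, for all large $U$,
\[
\inf_{\|e\|=1}\int_{|u\cdot e|\ge U}|\FF r_0(u)|^2\,\dd u\ge U^{-2\beta}(\log U)^{-A}.
\]
\end{enumerate}
\end{assump}

\begin{remark}
Condition (iii) says that $r_0$ is not smoother than $\beta$ in any direction, and it resembles the self-similarity condition of \cite{GN}. It is generic. Let
\[
w_*(x)=\sum_{j\ge1}\sum_{i=1}^dj^{-2}2^{-j\beta}\cos(2^jx_i)\in C^\beta,
\]
and let $e_1,\dots,e_d$ be the coordinate vectors. As $\psi$ is a Schwartz function, the $L^2$ norm of $\FF(w_*\psi)$ on the unit ball around $2^je_i$ is of order $j^{-2}2^{-j\beta}$. Every unit vector has a coordinate of modulus at least $d^{-1/2}$. Hence the density proportional to $(1+aw_*)\psi$ satisfies (ii) and (iii) for all small $a\ne0$. More generally, for any $w\in C^\beta$, the values of $a$ for which this norm of $\FF((w+aw_*)\psi)$ is below $j^{-4}2^{-j\beta}$ form an interval of length $O(j^{-2})$. By the Borel--Cantelli lemma, $(w+aw_*)\psi$ satisfies (iii) for almost every $a$.
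\end{remark}

\begin{assump}\label{a:prior}
There are positive constants $a_0,\dots,a_5$ and $\kappa\le d$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\pi_1$ is supported on $[\underline\lambda,\overline\lambda]$ and is bounded away from zero and infinity there;
\item $\alpha$ has a density lying between $c\exp(-C\|x\|^{a_0})$ and $C\exp(-c\|x\|^{a_1})$;
\item the eigenvalues $\mathrm{eig}_1\le\dots\le\mathrm{eig}_d$ of $\Sigma^{-1}$ satisfy $G(\mathrm{eig}_d\ge x)\le Ce^{-cx^{a_2}}$ for large $x$, $G(\mathrm{eig}_1<x)\le Cx^{a_3}$ for small $x$, and, for $0<s_1\le\dots\le s_d$ and $0<t<1$,
\[
G\bigl(s_j<\mathrm{eig}_j<s_j(1+t)\text{ for all }j\bigr)\ge cs_1^{a_4}t^{a_5}\exp(-Cs_d^{\kappa/2}).
\]
\end{enumerate}
\end{assump}

This is Assumption~2 of \cite{GMS}, with pointwise bounds on the density of $\alpha$, in the case $\kappa\le d$ in which the rate of that paper has exponent $\gamma$. It covers a Gaussian base measure combined with an inverse Wishart prior on $\Sigma$ if $d\ge2$, or with an inverse gamma prior on the standard deviation if $d=1$; see \cite[Section~2.2]{STG}.

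We recall the known upper bound in the form in which we use it.

\begin{thm}[\cite{GMS}]\label{t:known}
Under Assumptions~\ref{a:truth} and~\ref{a:prior} there is $\ell>0$ such that, with $\eps=\eps_n=n^{-\gamma}(\log n)^\ell$, the sets $\{h(\QQ_\nu,\QQ_0)>\eps\}$ are negligible and, with probability tending to one,
\begin{equation}\label{e:evid}
\int L_n(\nu)/L_n(\nu_0)\,\dd\Pi\ge e^{-n\eps^2}.
\end{equation}
\end{thm}

Theorem~2 of \cite{GMS} states only that the posterior mass tends to zero. Its proof verifies the entropy, remaining mass and prior mass conditions of \cite{GGV} for sequences of the form $Cn^{-\gamma}(\log n)^{C}$. Under these conditions, Lemma~8.1 of \cite{GGV} gives \eqref{e:evid}, and the proof of Theorem~2.1 there bounds the posterior mass by $\exp(-cn^{1-2\gamma})$ with probability tending to one.

Our main result concerns the shells
\[
D_n(s)=\{x: s\log n\le b\|x\|^\tau\le\log n\},\qquad0<s<1,
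\]
whose true probability is $\PP_{r_0}(D_n(s))=n^{-s+o(1)}$.

\begin{thm}\label{t:erase}
Let Assumptions~\ref{a:truth} and~\ref{a:prior} hold with $1<\tau\le2$, and put $\zeta=\min(\gamma,1-2\gamma)/12$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $0<s<\gamma$, then $\PP_r(D_n(s))/\PP_{r_0}(D_n(s))\to1$ uniformly outside negligible sets.
\item If $\gamma<s<1$, then the sets $\{\PP_r(D_n(s))>n^{-\gamma-\zeta}\}$ are negligible. In particular, for $\gamma<s<\gamma+\zeta$, the ratio in {\rm(a)} tends to zero polynomially fast outside negligible sets.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:rates}
Let Assumptions~\ref{a:truth} and~\ref{a:prior} hold with $0<\tau\le2$.
\begin{enumerate}[label=\rm(\alph*)]
\item Both $h(\QQ_\nu,\QQ_0)$ and $\|r-r_0\|_1$ have exact exponent $\gamma$.
\item The exact exponent of $h(\PP_r,\PP_{r_0})$ is $\gamma$ if $\tau\le1$, and $\gamma/2$ if $\tau>1$.
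\item If $\tau>1$, then $\|\PP_r-\PP_{r_0}\|_{(p)}$ and $\|\QQ_\nu-\QQ_0\|_{(p)}$ have exact exponent $\gamma$ for every $p$. So do the two Kolmogorov distances.
\item If $\tau>1$ and $\PP_r,\QQ_\nu$ are replaced by their posterior means, then each distance in {\rm(a)--(c)} equals $n^{-a+o_P(1)}$, with the same exponent $a$.
\item If $\tau>1$, there is a Schwartz function $\varphi$ such that, for every $\delta>0$,
\[
\Pi\Bigl(\Bigl|\int\varphi\,(r-r_0)\Bigr|\le n^{-\gamma-\delta}\Bigm|\Zn\Bigr)\to0
\]
in probability along $n=2^k$.
\end{enumerate}
\end{thm}

To show that these rates are not imposed by the data, we record a bound for a minimum distance estimator of the type introduced in \cite{NR}.

\begin{prop}\label{p:comp}
There is an estimator $\widehat r$, depending on $\mathcal R(M)$, $\underline\lambda$ and $\overline\lambda$, such that under Assumption~\ref{a:truth}{\rm(i),(ii)}, with probability tending to one,
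\[
h(\PP_{\widehat r},\PP_{r_0})\le n^{-\min(\gamma,1/4)+o(1)},\qquad
\|\PP_{\widehat r}-\PP_{r_0}\|_{(d+1)}\le Cn^{-1/2}\log n.
\]
\end{prop}

Since $\gamma/2<\min(\gamma,1/4)$ and $\gamma<1/2$, for $\tau>1$ the posterior is polynomially suboptimal in both of these losses, for all $\beta$ and $d$. The empirical distribution function of the increments is within $O_P(n^{-1/2})$ of the truth. By part (d), a Kolmogorov--Smirnov comparison with the data would therefore reject the posterior predictive law. Part (e) excludes a Bernstein--von Mises theorem like that of \cite{NS}. The effect is due to compounding: with observed jumps, Theorem~1 of \cite{STG} implies that the ratio in Theorem~\ref{t:erase}(a) tends to one in posterior probability for all $s<2\gamma$.

We have not optimized $\zeta$. Our results do not cover $\kappa>d$, weak distances for $\tau\le1$, or mixtures in which each component has its own covariance matrix.

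\section{Proof of Theorem~\ref{t:erase}}\label{s:proof}

We use the following consequence of \eqref{e:evid}, Fubini's theorem and Markov's inequality; compare \cite{Ca}. For sets $A_n=A_n(\Zn)$,
\begin{equation}\label{e:transfer}
\int\QQ_\nu^n\bigl(\theta\in A_n(\Zn)\bigr)\,\Pi(\dd\theta)\le Ce^{-2n\eps^2}
\quad\Longrightarrow\quad A_n\text{ is negligible}.
\end{equation}
Indeed, the integral equals $\EE\int_{A_n}L_n(\nu)/L_n(\nu_0)\,\dd\Pi$.

The first two lemmas hold for all $0<\tau\le2$. Let $\QQ_0^{-1}=e^{\lambda_0}\exp^*(-\nu_0)$. This is the convolution inverse of $\QQ_0$, and $|\QQ_0^{-1}|\le e^{2\lambda_0}\QQ_0$.

\begin{lemma}\label{l:stab}
Let $h=h(\QQ_\nu,\QQ_0)\le e^{-2\lambda_0}/4$ and $\mu=\nu-\nu_0-(\lambda-\lambda_0)\delta_0$. Then
\begin{gather}
\|\mu-(\QQ_\nu-\QQ_0)*\QQ_0^{-1}\|_1\le Ch^2,\label{e:lin}\\
|\lambda-\lambda_0|+\|\nu-\nu_0\|_1+\|r-r_0\|_1\le Ch,\label{e:L1}
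\end{gather}
and, for every bounded measurable $\varphi\ge0$,
\begin{equation}\label{e:weight}
\int\varphi\,|\nu-\nu_0|\le Ch\|\varphi\|_{L^2(\QQ_0*\QQ_0)}+Ch^2\|\varphi\|_\infty.
\end{equation}
\end{lemma}

Call $\theta$ \emph{regular} if $h(\QQ_\nu,\QQ_0)\le\eps$, at most $n\eps^2$ atoms of $\Gamma$ have weight $n^{-2}$ or more, and the other atoms have total weight at most $1/n$. Put $\sigma_n=n^{-1/(2\beta+d)}$, so that $n\eps^2=\sigma_n^{-d}(\log n)^{2\ell}$.

\begin{lemma}\label{l:reg}
The nonregular parameters form a negligible set. There is a sequence $l_n=(\log n)^C$ such that every regular $\theta$ satisfies $\|r-r_0\|_1\ge n^{-\gamma}/l_n$ and
\[
\Sigma\in\mathcal S_n=\{\Sigma:(\sigma_n/l_n)^2I\le\Sigma\le(\sigma_nl_n)^2I\}.
\]
\end{lemma}

For $\Sigma\in\mathcal S_n$ we have
\begin{equation}\label{e:kernel}
\phi_\Sigma(x)\le (l_n/\sigma_n)^de^{-\|x\|^2/(2\sigma_n^2l_n^2)},\qquad
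\phi_\Sigma(x)\le e^{-(\log n)^3\|x\|}\quad\text{if }\|x\|\ge1.
\end{equation}

Part (a) of the theorem follows from Theorem~\ref{t:known} and \eqref{e:L1}. For part (b), fix $1<\tau\le2$ and $\gamma<s<1$.

\subsection{The scales of the problem}

Define $R,t,\omega,H$, all depending on $n$, by
\[
bR^\tau=\gamma\log n,\qquad b(\tau-1)t^\tau=\log R-\sqrt{\log R},\qquad
\omega=b\tau t^{\tau-1},\qquad H=e^{\omega R}.
\]
Thus $R$ is the radius at which $r_0$ is of order $n^{-\gamma}$. Since $\tau>1$, we have $\omega\to\infty$ and $H=n^{o(1)}$. On the other hand, $e^{CR}$, $e^{C\omega t}$ and all powers of $\log n$ are $H^{o(1)}$. All $o(1)$ terms below are uniform in the points, parameters and measures under consideration.

Put $K=4/\gamma$ and $W=\{0<\|z\|\le\log n\}$. For an integrable function $g$, let
\[
T_\nu g=1_W\,\frac{g*\QQ_\nu}{q_\nu},\qquad T_0=T_{\nu_0},\qquad\|g\|_\omega=\int e^{\omega\|x\|}|g(x)|\,\dd x.
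\]

\begin{lemma}\label{l:tail}
We have $\int e^{\omega\|z\|}\,\dd\QQ_0\le e^R$ and $q_0(z)\le e^{R-\omega\|z\|}$ for all $z$. Moreover,
\begin{equation}\label{e:qlow}
\frac1{q_0(z)}\le
\begin{cases}
H^{o(1)}e^{\omega\|z\|},&\|z\|\le KR,\\
H^{o(1)}e^{7\omega\|z\|/4},&\|z\|\le\log n.
\end{cases}
\end{equation}
If $\nu=\nu_0$ or $\theta$ is regular, then $q_\nu\ge e^{-(\log n)^2}$ on $W$ and
\begin{equation}\label{e:harnack}
\|T_\nu g\|_\infty\le n^{o(1)}\sup_{\|x\|\le KR}|g(x)|+e^{(\log n)^2}\sup_{\|x\|>KR}|g(x)|.
\end{equation}
\end{lemma}

In particular, $\max_i\|Z_i\|\le\log n$ with probability at least $1-ne^{R-\omega\log n}\to1$.

Choose $\delta>0$ with $(1+4\delta)^\tau<s/\gamma$. Let $\mathcal B$ be the family of half-open unit lattice cubes within distance one of $D_n(s)$. There are $O(R^d)$ of them, and their centres $y_B$ satisfy
\[
(1+4\delta)R\le\|y_B\|\le KR/4.
\]
Set
\begin{equation}\label{e:gap}
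\eps_*=\eps H^{1/2+\delta},\qquad\eps_B=\eps e^{\omega\|y_B\|/2}\ge\eps_*H^\delta.
\end{equation}
The number $\eps_B$ is the noise level in $B$. The smaller number $\eps_*$ will bound the effect on $B$ of all the errors that a regular parameter makes elsewhere.

\subsection{Selection of the atoms to be deleted}

Split each $B\in\mathcal B$ into cubic cells of side $1/\lceil1/\sigma_n\rceil$ and volume $v\asymp\sigma_n^d$. Call a measure $\xi=\sum_{j=1}^km_j\delta_{y_j}$ \emph{admissible} if all $y_j$ lie in one cube $B\in\mathcal B$, all $m_j\ge n^{-2}$, every cell has $\xi$-mass at most $\eps n^{2\zeta}v$, and
\[
m:=\sum_jm_j\ge\eps n^{-2\zeta}.
\]
From now on, $k,m,B$ refer to $\xi$. Let $\mathcal E_n$ be the set of regular $\theta$ with $\PP_r(D_n(s))>n^{-\gamma-\zeta}$. We claim that for $\theta\in\mathcal E_n$ some of the atoms of $\Gamma$ form an admissible measure.

Call a cell heavy if its $\Gamma$-mass exceeds $\eps n^{2\zeta}v$. Let $m^*$ be the total mass of the heavy cells, and let $O$ be the neighbourhood of radius $\sigma_nl_n\log n$ of their union. Counting the heavy cells gives $|O|\le m^*\eps^{-1}n^{-2\zeta+o(1)}$. We have $\int_O\nu\ge m^*/2$. Since $\nu_0\le n^{-s+o(1)}\le\eps$ on $O$, we also have $\int_O\nu_0\le m^*/4$. Away from the origin, $\QQ_0*\QQ_0$ has a bounded density. So \eqref{e:weight} with $\varphi=1_O$ gives $m^*/4\le C\eps|O|^{1/2}+C\eps^2$, whence
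\[
m^*\le\eps n^{-2\zeta+o(1)}=o(n^{-\gamma-\zeta}).
\]
By \eqref{e:kernel}, the union of the cubes in $\mathcal B$ has $\Gamma$-mass at least $cn^{-\gamma-\zeta}$. Discard the heavy cells and the atoms of weight below $n^{-2}$. Some cube retains mass at least $cR^{-d}n^{-\gamma-\zeta}\ge\eps n^{-2\zeta}$. The remaining atoms in the first such cube form an admissible measure $\xi(\theta)$, which does not depend on the data. This proves the claim.

Let $\xi$ be admissible, $\Sigma\in\mathcal S_n$ and $g=\xi*\phi_\Sigma$. Summing \eqref{e:kernel} over the cells shows that $g\le Cl_n^{2d}\eps n^{2\zeta}$. By \eqref{e:kernel} and \eqref{e:harnack}, if $\nu=\nu_0$ or $\theta$ is regular, then
\begin{equation}\label{e:eta}
0\le T_\nu g\le\eta:=\eps n^{3\zeta}.
\end{equation}
Also $m\le\eta$. Since $11\zeta<\gamma$ and $3\zeta<1-2\gamma$,
\begin{equation}\label{e:small}
\eta\eps^{3/2}+\eta^3=o(m\eps),\qquad nm\eps\ge n^\zeta.
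\end{equation}
Define
\[
\Lambda(\xi,\Sigma)=(\Qn-\QQ_0)f_0-\tfrac12\QQ_0f_0^2,\qquad f_0=T_0g.
\]
The key lemma bounds the likelihood lost by deleting $\xi$ by a quantity that does not involve the other atoms.

\begin{lemma}\label{l:key}
Let $\theta$ be regular, and let $\xi\le\Gamma$ be admissible. Outside an event of $\QQ_\nu^n$-probability at most $e^{-2n\eps^2}$, the condition $\max_i\|Z_i\|\le\log n$ implies
\begin{equation}\label{e:key}
L_n(\nu)\le L_n(\nu-g)\exp\bigl(n\Lambda(\xi,\Sigma)+nm\eps_*\bigr).
\end{equation}
\end{lemma}

\subsection{Deletion under the prior}

Let $\mathcal E_n'$ be the set of $\theta\in\mathcal E_n$ for which \eqref{e:key} holds with $\xi=\xi(\theta)$. By Lemmas~\ref{l:reg} and~\ref{l:key} and by \eqref{e:transfer}, it suffices to prove that $\mathcal E_n'$ is negligible. Put
\[
\Psi(\xi)=\sup_{\Sigma\in\mathcal S_n}\exp\bigl(n\Lambda(\xi,\Sigma)+nm\eps_*\bigr)
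\]
for admissible $\xi$, and $\Psi(\xi)=0$ otherwise. For $\theta\in\mathcal E_n'$ and $\xi=\xi(\theta)$, both $\lambda$ and $\lambda-m$ are $\lambda_0+o(1)$, so $\varpi(\lambda)\le C\varpi(\lambda-m)$. Therefore
\[
1_{\mathcal E_n'}(\theta)\,\varpi(\lambda)L_n(\Gamma*\phi_\Sigma)
\le C\sum_{\xi}\Psi(\xi)\,\varpi(\lambda-m)L_n\bigl((\Gamma-\xi)*\phi_\Sigma\bigr),
\]
where the sum is over all finite collections of atoms of $\Gamma$.

Keep the data fixed, and integrate with respect to $G$ and the law of the gamma process. For this process and measurable $\Phi\ge0$, the multivariate Mecke formula \cite[Chapter~4]{LP} states that the mean of $\sum_\xi\Psi(\xi)\Phi(\Gamma-\xi)$ is the mean of $\Phi(\Gamma)$ multiplied by $\int\Psi\,\dd\mathcal N$. Here, on collections of $k$ atoms,
\[
\mathcal N(\dd\xi)=\frac1{k!}\prod_{j=1}^k1_{\{m_j\ge n^{-2}\}}\frac{e^{-m_j}}{m_j}\,\dd m_j\,\alpha(\dd y_j).
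\]
The marginal likelihood thus appears as a factor on the right-hand side. Dividing by it, we get
\begin{equation}\label{e:mecke}
\Pi(\mathcal E_n'\mid\Zn)\le C\int\Psi\,\dd\mathcal N.
\end{equation}
The collections of $k$ atoms have $\mathcal N$-mass at most $(C\log n)^k/k!$, and the total mass of $\mathcal N$ is at most $n^C$.

\subsection{Estimation of the integral in \eqref{e:mecke}}

For $y\in B\in\mathcal B$ and $\Sigma\in\mathcal S_n$, let $f_{y,\Sigma}=T_0\phi_\Sigma(\cdot-y)$. Then $f_0=\sum_jm_jf_{y_j,\Sigma}$. The first derivatives of $\phi_\Sigma(x-y)$ in $(y,\Sigma)$ are bounded by a power of $n$. By \eqref{e:kernel} and \eqref{e:harnack}, there are grids with at most $n^C$ points in $B$ and in $\mathcal S_n$ such that moving $y$, $\Sigma$ or both to the nearest grid point changes $f_{y,\Sigma}$ by at most $1/n$ in supremum norm.

Lemma~\ref{l:tail} and \eqref{e:kernel} give
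\begin{equation}\label{e:smoothpart}
(\phi_\Sigma(\cdot-y)*q_0)(z)\le e^{R-\omega\|z\|}\|\phi_\Sigma(\cdot-y)\|_\omega\le H^{K/4+o(1)}e^{-\omega\|z\|}.
\end{equation}
They also give $\|f_{y,\Sigma}\|_\infty\le n^{1+o(1)}\eps^2$ and
\[
\QQ_0f_{y,\Sigma}^2\le2\int_W\frac{\phi_\Sigma^2(\cdot-y)}{q_0}+2\int_W\frac{(\phi_\Sigma(\cdot-y)*q_0)^2}{q_0}
\le H^{o(1)}n\eps_B^2+n^{o(1)}.
\]
For the first integral we used the first line of \eqref{e:qlow} on $\{\|z-y\|\le1\}$ and \eqref{e:kernel} elsewhere. For the second we used \eqref{e:smoothpart} and the second line of \eqref{e:qlow}.

Apply Bernstein's inequality at each grid point, with error probability $e^{-(\log n)^2}$. With probability tending to one, $(\Qn-\QQ_0)f_{y,\Sigma}\le\eps_BH^{\delta/3}$ for all $B$, $y$ and $\Sigma$. On this event, by linearity,
\begin{equation}\label{e:noise}
(\Qn-\QQ_0)f_0\le m\eps_BH^{\delta/3}
\end{equation}
for all admissible $\xi$ and all $\Sigma\in\mathcal S_n$. We split the integral according to the number of atoms.

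\emph{Few atoms: $k\le nm\eps_*$.} We have $g*\QQ_0\ge e^{-\lambda_0}g$, $g^2\ge\sum_jm_j^2\phi_\Sigma^2(\cdot-y_j)$ and $\sum_jm_j^2\ge m^2/k$. Together with the upper bound on $q_0$ and \eqref{e:gap}, these give
\[
\QQ_0f_0^2\ge H^{-o(1)}e^{\omega\|y_B\|}\,\frac{m^2}k\int_{\|x\|\le1}\phi_\Sigma^2
\ge H^{-o(1)}\frac{n\eps_B^2m^2}{k}\ge m\eps_BH^{\delta-o(1)}.
\]
So \eqref{e:noise} implies $\Lambda(\xi,\Sigma)+m\eps_*\le-m\eps$. By \eqref{e:small}, with probability tending to one, this part of the integral is at most $n^C\exp(-n^\zeta)$.

\emph{Many atoms: $k>nm\eps_*$.} Here $k>n^\zeta$ and $n\eta^3\le k$, by \eqref{e:small}. For fixed $\xi$ and $\Sigma$, \eqref{e:eta} yields $\QQ_0e^{f_0}\le1+\QQ_0f_0+\frac12\QQ_0f_0^2+\eta^3$. Hence
\[
\EE\,e^{n\Lambda(\xi,\Sigma)}\le e^{n\eta^3}\le e^k.
\]
Moving $\Sigma$ to the grid changes $n\Lambda$ by at most $3m\le1$, so $\EE\Psi(\xi)\le n^Ce^{2k}$. The expectation of this part of the integral is at most
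\[
n^C\sum_{k>n^\zeta}\frac{(Ce^2\log n)^k}{k!}\le\exp(-n^\zeta).
\]
Thus $n$ times the right-hand side of \eqref{e:mecke} tends to zero in probability. \qed

\section{Proofs of Theorem~\ref{t:rates} and Proposition~\ref{p:comp}}\label{s:rates}

\begin{proof}[Proof of Theorem~\ref{t:rates}]
Part (a) follows from \eqref{e:L1} and Lemma~\ref{l:reg}.

\emph{Part {\rm(b)} for $\tau\le1$.} The lower bound follows from (a), because $\|r-r_0\|_1\le2h(\PP_r,\PP_{r_0})$. For the upper bound, fix $0<\delta<1/2$. The weight $V(x)=\exp((1-\delta)b\|x\|^\tau)$ is submultiplicative, so $\|V\nu_0^{*j}\|_\infty\le\|V\nu_0\|_\infty\|V\nu_0\|_1^{j-1}$. Hence the absolutely continuous part of $\QQ_0*\QQ_0=\QQ_{2\nu_0}$ has density at most $C\psi^{1-\delta}$.

Let $\theta$ be regular. Put $\varphi=|\nu-\nu_0|/(\nu+\nu_0)$ off the origin, $\varphi(0)=0$, and $J=\int\varphi|\nu-\nu_0|$. Then $\int\varphi^2\psi\le CJ$, and H\"older's inequality gives
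\[
\int\varphi^2\psi^{1-\delta}\le\Bigl(\int\varphi^2\psi\Bigr)^{1-2\delta}\Bigl(\int\psi^{1/2}\Bigr)^{2\delta}\le CJ^{1-2\delta}.
\]
By \eqref{e:weight}, $J\le C\eps J^{1/2-\delta}+C\eps^2$, and so $J\le C\eps^{2/(1+2\delta)}$. Finally, $\sqrt{\lambda_0}\,h(\PP_r,\PP_{r_0})\le\sqrt J+|\sqrt\lambda-\sqrt{\lambda_0}|$, and $\delta$ is arbitrary.

\emph{Parts {\rm(b)--(d)} for $\tau>1$.} The upper bounds follow from Theorem~\ref{t:known}, \eqref{e:L1} and the inequality $h^2(\PP_r,\PP_{r_0})\le\|r-r_0\|_1$. They pass to the posterior means by convexity, since the exceptional sets are negligible.

For the lower bounds, fix $\gamma<s<\gamma+\zeta$. Let $\Theta_n$ be the set of regular $\theta$ with $\PP_r(D_n(s))\le n^{-\gamma-\zeta}$. Its complement is negligible by Theorem~\ref{t:erase}. On $\Theta_n$,
\[
h(\PP_r,\PP_{r_0})\ge\PP_{r_0}(D_n(s))^{1/2}-\PP_r(D_n(s))^{1/2}=n^{-s/2+o(1)}.
\]
Fix a nonzero smooth function $\varphi_0\ge0$ supported in $[0,1]^d$, and put $\varphi_j=\varphi_0(\cdot-j)$ for $j\in\mathbb Z^d$. Choose $j_n$ such that $j_n+[0,1]^d\subset D_n(s)$ and $\|j_n\|=(s\log n/b)^{1/\tau}+O(1)$. On this cube $r_0=n^{-s+o(1)}$. Hence, on $\Theta_n$,
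\begin{equation}\label{e:test}
\int\varphi_{j_n}(r_0-r)\ge n^{-s+o(1)},\qquad
\int\varphi_{j_n}\,\dd\bigl((\QQ_0-\QQ_\nu)*\QQ_0^{-1}\bigr)\ge n^{-s+o(1)}.
\end{equation}
The second inequality follows from the analogue of the first for $\nu_0-\nu$, from \eqref{e:lin}, and from $s<2\gamma$. The two integrals are at most $C\|\PP_r-\PP_{r_0}\|_{(p)}$ and $Ce^{2\lambda_0}\|\QQ_\nu-\QQ_0\|_{(p)}$, because the norm is translation invariant. Letting $s\downarrow\gamma$ proves (b) and (c).

The bound on $\PP_r(D_n(s))$ and the inequalities \eqref{e:test} concern bounded affine functionals of $\PP_r$ or $\QQ_\nu$. So they hold for the posterior means, up to errors $o_P(1/n)$. This proves (d).

\emph{Part {\rm(e)}.} Let $\varphi=\sum_{j\in\mathbb Z^d}U_je^{-\|j\|}\varphi_j$, where the $U_j$ are independent and uniform on $[0,1]$. Every realization is a Schwartz function. Given $\delta>0$, take $s$ as above with $s<\gamma+\delta/2$. Since $\tau>1$, we have $e^{-\|j_n\|}=n^{-o(1)}$. So for $\theta\in\Theta_n$ the coefficient of $U_{j_n}$ in $\int\varphi(r_0-r)$ is at least $n^{-s+o(1)}$. Conditionally on the other $U_j$, the probability that $|\int\varphi(r-r_0)|\le n^{-\gamma-\delta}$ is therefore at most $n^{-\delta/3}$. By Fubini's theorem,
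\[
\EE\,\Pi\Bigl(\Theta_n\cap\Bigl\{\Bigl|\int\varphi\,(r-r_0)\Bigr|\le n^{-\gamma-\delta}\Bigr\}\Bigm|\Zn\Bigr)
\]
has mean at most $n^{-\delta/3}$ with respect to $(U_j)$. This is summable along $n=2^k$. Hence almost every $\varphi$ has the required property for all rational $\delta>0$, which suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:comp}]
Put $\eta_n=n^{-1/2}\log n$ and
\[
D(\nu)=|\QQ_\nu\{0\}-\Qn\{0\}|+\sup_{\|u\|\le n^2}|\FF\QQ_\nu(u)-\FF\Qn(u)|.
\]
With probability tending to one, $\FF\Qn$ has Lipschitz constant at most $n$. Hoeffding's inequality on a grid of mesh $n^{-2}$ then shows that $D(\nu_0)\le\eta_n$ with probability tending to one. We work on this event.

Let $(\widehat\lambda,\widehat r)$ minimize $D$ to within $\eta_n$ over a countable subset of $[\underline\lambda,\overline\lambda]\times\mathcal R(M)$ that is dense for the norm of $\RR\times L^1$. Then $|\widehat\lambda-\lambda_0|\le C\eta_n$. On $\{\|u\|\le n^2\}$, the ratio of the fitted to the true characteristic function is within $C\eta_n$ of one. Its continuous logarithm vanishes at $u=0$ and is thus the principal one. So $f=\widehat r-r_0$ satisfies $|\FF f|\le C\eta_n$ on this ball. The test functions defining $\|\cdot\|_{(d+1)}$ have Fourier transforms bounded by $C(1+\|u\|)^{-d-1}$, and the second assertion follows.

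Let $\chi$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$, and put $\chi_\sigma=\sigma^{-d}\chi(\cdot/\sigma)$. For $1/n\le\sigma\le1$, Plancherel's identity gives $\|\chi_\sigma*f\|_2^2\le C\eta_n^2\sigma^{-d}$. If $\psi(x)\ge n^{-1/2}$, then the $C^\beta$ norm of $f$ on a ball of fixed radius around $x$ is at most $n^{o(1)}\psi(x)$. Hence $|f-\chi_\sigma*f|(x)\le n^{o(1)}\sigma^\beta\psi(x)$.

On the shell $\{a\le\psi<2a\}$, $n^{-1/2}\le a\le1$, whose volume is at most $n^{o(1)}$, take $\sigma=(na^2)^{-1/(2\beta+d)}$. The integral of $f^2/r_0$ over the shell is at most
\[
n^{o(1)}\Bigl(\frac1{na\sigma^d}+a\sigma^{2\beta}\Bigr)=n^{-2\gamma+o(1)}a^{1-4\gamma}\le n^{-\min(2\gamma,1/2)+o(1)}.
\]
The set $\{\psi\ge n^{-1/2}\}$ is covered by $O(\log n)$ shells. Its complement has mass $n^{-1/2+o(1)}$ under both densities. The first assertion follows.
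\end{proof}

\section{Proofs of the lemmas}\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{l:stab}]
Let $S=(\QQ_\nu-\QQ_0)*\QQ_0^{-1}$. Then $\|S\|_1\le2e^{2\lambda_0}h\le1/2$ and $\exp^*\mu=\delta_0+S$. The Fourier transforms of $\mu$ and of $\sum_{j\ge1}(-1)^{j-1}S^{*j}/j$ are continuous logarithms of $1+\FF S$ that vanish at the origin. So the two measures coincide, and $\|\mu-S\|_1\le\|S\|_1^2$. This gives \eqref{e:lin} and \eqref{e:L1}.

Write $\dd\QQ_\nu/\dd\QQ_0=(1+a)^2$ with $a\ge-1$, so that $\QQ_0a^2=h^2$. Then
\[
\int\varphi\,\dd|S|\le e^{2\lambda_0}\iint\varphi(x+y)\bigl(2|a(x)|+a^2(x)\bigr)\,\QQ_0(\dd x)\,\QQ_0(\dd y).
\]
The Cauchy--Schwarz inequality and \eqref{e:lin} yield \eqref{e:weight}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:reg}]
Under the gamma process, the number of atoms of weight at least $n^{-2}$ is Poisson with mean $O(\log n)$. It exceeds $n\eps^2$ with probability at most $e^{-2n\eps^2}$. If $m'$ is the total weight of the other atoms, then the mean of $e^{n^2m'}$ is at most $\exp(\alpha(\RR^d)\int_0^1(e^x-1)x^{-1}\,\dd x)$. So $m'>1/n$ has probability at most $Ce^{-n}$. As $\varpi$ is bounded, the first assertion follows from \eqref{e:transfer} and Theorem~\ref{t:known}.

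Let $\theta$ be regular, and put $V=(\det\Sigma)^{1/2}$. Around each atom of weight at least $n^{-2}$, take an ellipsoid of volume $CV$ that carries three quarters of the corresponding normal law. The union of these ellipsoids has $\PP_r$-mass at least $2/3$, and hence $\PP_{r_0}$-mass at least $1/2$ by \eqref{e:L1}. Since $r_0$ is bounded,
\begin{equation}\label{e:vol}
V\ge c/(n\eps^2).
\end{equation}

Let $\sigma^2$ be the largest eigenvalue of $\Sigma$, with unit eigenvector $e$. Put $U=\log n/\min(\sigma,1)$. As $\sigma\ge V^{1/d}$, we have $\log n\le U\le n$. Take a smooth even function $\chi:\RR\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define $\varphi$ by
\[
\FF\varphi(u)=\bigl(1-\chi(u\cdot e/U)\bigr)\FF r_0(u).
\]
Then $\varphi(x)=r_0(x)-\int(\FF^{-1}\chi)(y)\,r_0(x-ye/U)\,\dd y$. The Schwartz function $\FF^{-1}\chi$ has integral one and vanishing higher moments, so Taylor's formula gives $\|\varphi\|_\infty\le CU^{-\beta}$. By Assumption~\ref{a:truth}(iii), $\int\varphi r_0\ge cU^{-2\beta}(\log n)^{-A}$.

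On the support of $\FF\varphi$ we have $u^\top\Sigma u\ge(\log n)^2/4$, while $|\FF r(u)|\le e^{-u^\top\Sigma u/2}$ everywhere. Therefore
\[
\Bigl(\int\varphi r\Bigr)^2\le Ce^{-(\log n)^2/8}\int e^{-u^\top\Sigma u/2}\,\dd u\le CV^{-1}e^{-(\log n)^2/8},
\]
which is smaller than any power of $1/n$. Since $\int\varphi(r_0-r)\le\|\varphi\|_\infty\|r-r_0\|_1$, we conclude that
\[
C\eps\ge\|r-r_0\|_1\ge c\min(\sigma,1)^\beta(\log n)^{-A-\beta}.
\]
It follows that $\sigma\le\sigma_n(\log n)^C$. By \eqref{e:vol}, the smallest eigenvalue of $\Sigma^{1/2}$ is at least $V/\sigma^{d-1}\ge\sigma_n(\log n)^{-C}$. This is also a lower bound for $\sigma$, and inserting it in the last display finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tail}]
The maximum of $\omega x-bx^\tau$ over $x\ge0$ is attained at $t$ and equals $\log R-\sqrt{\log R}$. For $x\ge Ct$, the same function is at most $-bx^\tau/2$. Since $t^de^{-\sqrt{\log R}}\to0$, both the supremum and the integral of $e^{\omega\|x\|}\nu_0(x)$ are at most $R$. Those of $e^{\omega\|x\|}\nu_0^{*j}(x)$ are then at most $R^j$. Summation over $j$ gives the two upper bounds.

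For the lower bounds we use the following fact about a function $f\ge0$:
\begin{equation}\label{e:chain}
f\ge a\text{ on }\{\|x\|\le y+2\}\quad\Longrightarrow\quad f^{*j}\ge(ca)^j\text{ on }\{\|z\|\le jy\},
\end{equation}
where $c$ depends only on $d$. To see this, restrict the $i$th partial sum in the convolution integral to the unit ball around $iz/j$.

Apply \eqref{e:chain} to $\nu_0$ with $y=t$ and $j=\max(1,\lceil\|z\|/t\rceil)$. As $q_0\ge e^{-\lambda_0}\nu_0^{*j}/j!$,
\[
-\log q_0(z)\le j\bigl(\log j+(1+o(1))bt^\tau\bigr).
\]
If $\|z\|\le KR$, then $\log j\le\log R=(1+o(1))b(\tau-1)t^\tau$, and the right-hand side is at most $(1+o(1))\omega(\|z\|+t)$. If $\|z\|\le\log n$, then $\log j\le(\tau+o(1))\log R$, and it is at most $(\tau-1+1/\tau+o(1))\omega(\|z\|+t)$. Since $\tau-1+1/\tau\le3/2$, this proves \eqref{e:qlow}.

Now let $\nu=\nu_0$, or let $\theta$ be regular. Then $\|\nu\|_\infty\le n$, by \eqref{e:kernel} in the second case. Comparison with $\min(\nu,\nu_0)$ shows that
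\[
\nu*\nu\ge\nu_0*\nu_0-2\|\nu_0\|_\infty\|\nu-\nu_0\|_1\ge c\quad\text{on }\{\|x\|\le3\}.
\]
By \eqref{e:chain}, $\nu^{*2j}\ge c^j$ on $\{\|z\|\le j\}$. The choice $j=\lceil\log n\rceil$ gives $q_\nu\ge e^{-(\log n)^2}$ on $W$. Next take $j=\lceil KR\rceil$ and $J=\lceil(\log n)^2\rceil$. Then
\[
1_{\{\|x\|\le KR\}}*\QQ_\nu\le c^{-j}e^{-\lambda}\sum_{i\ge0}\frac{\nu^{*(i+2j)}}{i!}
\le c^{-j}(J+2j)^{2j}q_\nu+c^{-j}n\sum_{i>J}\frac{\overline\lambda^{\,i+2j-1}}{i!}.
\]
The coefficient of $q_\nu$ is $\exp(O(R\log\log n))=n^{o(1)}$, because $\tau>1$. The last term is at most $e^{-(\log n)^2}$, and hence at most $q_\nu$ on $W$. Splitting $g$ at the radius $KR$ gives \eqref{e:harnack}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Put $f=T_\nu g$. By \eqref{e:eta}, $0\le f,f_0\le\eta$. Also $\QQ_\nu f\le m$ and $\QQ_0f_0\le m$.

\emph{Step 1: the likelihood ratio.} We have $\QQ_\nu=e^{-m}(\exp^*g)*\QQ_{\nu-g}$ and, term by term, $\exp^*g\le\delta_0+g*\exp^*g$. Therefore $q_\nu(1-f)\le e^{-m}q_{\nu-g}$ on $W$. At the origin, $\QQ_\nu\{0\}=e^{-m}\QQ_{\nu-g}\{0\}$ and $f(0)=0$. If $\max_i\|Z_i\|\le\log n$, it follows that
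\begin{align}
\frac1n\log\frac{L_n(\nu)}{L_n(\nu-g)}
&\le-m-\Qn\log(1-f)\le-\QQ_\nu f+\Qn(f+\tfrac12f^2)+\eta^3\notag\\
&=(\Qn-\QQ_\nu)\varphi+(\Qn-\QQ_0)f_0-(\QQ_\nu-\QQ_0)f_0+\tfrac12\QQ_\nu f^2+\eta^3,\label{e:expand}
\end{align}
where $\varphi=f+\frac12f^2-f_0$.

\emph{Step 2: replacement of $f$ by $f_0$.} Since $\|\QQ_\nu-\QQ_0\|_1\le2\eps$,
\[
\QQ_\nu|f-f_0|\le\|g*(\QQ_\nu-\QQ_0)\|_1+\int f_0|q_\nu-q_0|\le4\eta\eps.
\]
Consequently,
\begin{equation}\label{e:square}
\QQ_\nu f^2\le\QQ_0f_0^2+10\eta^2\eps,\qquad\QQ_\nu\varphi^2\le9\eta^2\eps,\qquad|\varphi|\le2\eta.
\end{equation}
By Bernstein's inequality, outside an event of $\QQ_\nu^n$-probability at most $e^{-2n\eps^2}$,
\begin{equation}\label{e:bern}
(\Qn-\QQ_\nu)\varphi\le C\eta\eps^{3/2}.
\end{equation}

\emph{Step 3: the drift.} We need only a lower bound on $(\QQ_\nu-\QQ_0)f_0$, so we can exploit the positivity of $\nu-g$. Let $R_1=(1+\delta)R$ and
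\[
\rho=\bigl(|\nu-\nu_0|+g\bigr)1_{\{\|x\|\le R_1\}}+\nu_01_{\{\|x\|>R_1\}}.
\]
Then $\nu-\nu_0\ge g-\rho$. Convolve the measure in \eqref{e:lin} with $\QQ_0$ and integrate $f_0$ against the result. As $\int f_0\,(g*\QQ_0)=\QQ_0f_0^2$ and $|\lambda-\lambda_0|\,\QQ_0f_0\le Cm\eps$, we obtain
\begin{equation}\label{e:drift}
(\QQ_\nu-\QQ_0)f_0\ge\QQ_0f_0^2-\int f_0\rho-\int f_0\,(\rho*q_0)-Cm\eps-C\eta\eps^2.
\end{equation}

Since $\omega=o(R^{\tau-1})$, the supremum and the integral of $e^{2\omega\|x\|}\nu_0(x)$ over $\{\|x\|>R_1\}$ are at most $n^{-\gamma(1+\delta)^\tau+o(1)}$. Hence this region contributes at most $\eps$ to $\|\rho\|_\omega$. By \eqref{e:qlow}, we also have $\rho\le\eps q_0$ on its intersection with $W$. On $\{\|x\|\le R_1\}$, \eqref{e:kernel} gives $g\le me^{-(\log n)^3}$. The function $e^{\omega\|x\|}1_{\{\|x\|\le R_1\}}$ is bounded by $n^{o(1)}$, and its squared $L^2(\QQ_0*\QQ_0)$ norm is at most $e^{\omega R_1+2R}$ by Lemma~\ref{l:tail}. So \eqref{e:weight} gives
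\begin{equation}\label{e:rho}
\|\rho\|_\omega\le\eps H^{(1+\delta)/2+o(1)}.
\end{equation}

On $\{\|z\|\le R_1\}$ we have $g*\QQ_0\le Cm$, and hence $f_0\le mH^{o(1)}e^{\omega\|z\|}$. Beyond $R_1$ we use $\rho\le\eps q_0$. Thus
\[
\int f_0\rho\le mH^{o(1)}\|\rho\|_\omega+m\eps.
\]
Next, $(\rho*q_0)(z)\le e^{R-\omega\|z\|}\|\rho\|_\omega$. On $\{\|z\|\le KR\}$ this is at most $H^{o(1)}\|\rho\|_\omega q_0(z)$. On $\{KR<\|z\|\le\log n\}$, the bounds \eqref{e:kernel}, \eqref{e:qlow} and \eqref{e:smoothpart} give $f_0\le mH^{K/4+o(1)}e^{3\omega\|z\|/4}$, so that
\[
f_0\,(\rho*q_0)\le m\|\rho\|_\omega H^{K/4+o(1)}e^{-\omega KR/4}=m\|\rho\|_\omega H^{o(1)}.
\]
The volume of $W$ is $H^{o(1)}$. The two regions together therefore give $\int f_0\,(\rho*q_0)\le mH^{o(1)}\|\rho\|_\omega$. By \eqref{e:small}, \eqref{e:drift} and \eqref{e:rho},
\[
(\QQ_\nu-\QQ_0)f_0\ge\QQ_0f_0^2-m\eps H^{(1+\delta)/2+o(1)}\ge\QQ_0f_0^2-\tfrac12m\eps_*.
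\]
Insert this, \eqref{e:square} and \eqref{e:bern} into \eqref{e:expand}. The remaining error terms are $o(m\eps)$ by \eqref{e:small}, and \eqref{e:key} follows.
\end{proof}

\end{document}
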